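\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\begin{center}
\textbf{\Large How many coset states replace a hidden subgroup oracle?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip\noindent
{\bf The problem}
of this note is whether the standard approach to the hidden subgroup problem
loses anything. An oracle computes a function on a finite group $G$ which is
constant on the left cosets of an unknown subgroup $H$ and separates different
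cosets. The standard approach queries it on the uniform superposition, throws
the answer away, and keeps the coset state
\[
  \rho_H=\frac1{|G|}\sum_{g\in G}\ketbra{gH},\qquad
  \ket{gH}=\frac1{\sqrt{|H|}}\sum_{h\in H}\ket{gh}.
\]
What remains is a state discrimination problem, for which Harrow and
Winter~\cite{HW} bounded the number of copies. A general algorithm has many
more options: it can choose its queries adaptively, compare answers, uncompute
them and amplify amplitudes. We show that in every finite group these options
save at most a constant factor in queries and a polynomial in time. The reason
is that the oracle itself can be rebuilt from coset states.

To make this precise, let $Y=\{0,1\}^m$, and for a labelling $\pi:G/H\to Y$ put
$O_\pi\ket{g,z}=\ket{g,z\oplus\pi(gH)}$. A \emph{simulator} for $T$ queries is a
quantum device with memory, designed without knowledge of $H$, which starts out
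holding $\rho_H^{\otimes n}$ and is handed the query register $T$ times. It has
\emph{error} $\epsilon$ if, for every $H$ and every $T$-query algorithm, the
final state of the algorithm is within trace distance $\epsilon$ of its final
state with the oracle $O_\pi$, averaged over a uniformly random $\pi$. The
algorithm may be computationally unbounded and may depend on $H$. (We pass from
random to injective labellings in the last section.) Let $n(T,\epsilon)$ be the
least $n$ for which such a simulator exists for every $G$ and $m$.

\medskip\noindent
\emph{Theorem. For all $T\ge2$ and $0<\epsilon\le1/3$, with absolute implied
constants,
\begin{equation}\label{eq:main}
  n(T,\epsilon)=\Theta\!\left(T\,\frac{\log(T/\epsilon)}{\log T}\right),
\end{equation}
and for fixed $\epsilon$ one has $T-5\le n(T,\epsilon)\le 5T+o(T)$. The upper
bounds are attained by a simulator which uses $2nT$ controlled multiplications
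by a group element or its inverse, and $\poly(n,m)$ other gates.}

\medskip
The construction uses only one property of coset states. We are given known
unitaries $U_g$, indexed by a finite set, and copies of an unknown state $\rho$.
The index set is divided into unknown classes $[g]$, and
\begin{equation}\label{eq:promise}
  \tr\bigl(U_g\,\rho\,U_{g'}^\dagger\bigr)=
  \begin{cases}1&\text{if }[g]=[g'],\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The task is to simulate a random function on the set $X$ of classes. For
$\rho=\rho_H$ take $U_g\ket a=\ket{ag^{-1}}$. The trace is then
$|Hg^{-1}\cap Hg'^{-1}|/|H|$, so eq.~(\ref{eq:promise}) holds with $[g]=gH$.

\bigskip\noindent
{\bf Upper bound.}
Assuming only eq.~(\ref{eq:promise}), we build for all integers $c,r\ge1$ a
simulator with
\begin{equation}\label{eq:upper}
  n=cT+r\quad\text{copies and error at most}\quad 4T^2\sqrt\delta,
  \qquad \delta:=\binom{c+r}{c}^{-1}.
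\end{equation}
Fix a purification $\phi$ of $\rho$. The purifying systems appear only in the
analysis, and the simulator never touches them. By eq.~(\ref{eq:promise}) the
unit vector $\phi_{[g]}:=U_g\phi$ depends only on the class of $g$, and the
vectors $\phi_x$, $x\in X$, are orthonormal.

\step{Recording the queries.}
We start from Zhandry's description of a random oracle~\cite{Zh19}. Up to
Hadamard gates on the answer register, $O_\pi$ multiplies $\ket{g,y}$ by
$(-1)^{y\cdot\pi([g])}$. Keep $\pi$ in uniform superposition in a private
register, and use for that register the Fourier basis
\[
  \ket D=|Y|^{-|X|/2}\sum_\pi(-1)^{\sum_xD(x)\cdot\pi(x)}\ket\pi,
  \qquad D:X\to Y .
\]
The register starts in $D=0$, and a query acts as
\begin{equation}\label{eq:record}
  \ket{g,y}\ket D\ \longmapsto\ \ket{g,y}\ket{D\oplus y\mathbf 1_{[g]}},
\end{equation}
where $y\mathbf 1_x$ takes the value $y$ at $x$ and $0$ elsewhere. After $t$
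queries only tables $D$ with $|\supp D|\le t$ occur.

The difficulty is that $D$ is indexed by classes, for which we have no names.
Storing a representative $g$ would record which member of the class was
queried, and would destroy the interference between members. Storing
$U_g\phi$ records only the class, but we cannot read it back: for trivial $H$,
our half of $U_g\phi$ is maximally mixed for every $g$. The remedy is to apply
$U_g$ to a set of copies chosen \emph{in superposition}. This decoheres the
choice, and a later application of $U_{g'}^{-1}$ restores the coherence exactly
when $[g']=[g]$.

\step{Slots.}
Let $\mathcal S$ be the set of tuples $S=(S_1,\dots,S_T)$ of pairwise disjoint
$c$-element subsets of $\{1,\dots,n\}$. The simulator holds a pointer register
with basis $\ket S$, $S\in\mathcal S$. For unit vectors $\xi_1,\dots,\xi_T$ in
the space of one purified copy, define
\[
  \Lambda(\xi)=\frac1{\sqrt{|\mathcal S|}}\sum_{S\in\mathcal S}\ket S\otimes
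  \xi_1^{\otimes S_1}\otimes\cdots\otimes\xi_T^{\otimes S_T}\otimes
  \phi^{\otimes\text{rest}} .
\]
Here the copies numbered by $S_j$ are in state $\xi_j$, and the other $r$
copies are in state $\phi$. We say that slot $j$ \emph{contains} $\xi_j$.
Clearly
\begin{equation}\label{eq:gram}
  \langle\Lambda(\xi')|\Lambda(\xi)\rangle=\prod_j\langle\xi_j'|\xi_j\rangle^c .
\end{equation}
By applying $U_g^{\pm1}$ to the copies in $S_j$, controlled on the pointer, the
simulator can replace $\xi_j$ by $U_g^{\pm1}\xi_j$.

We also need to test whether slot $j$ contains $\phi$. The ideal test is the
projector
\[
  E_j=\sum_S\ketbra S\otimes(\ketbra\phi)^{\otimes S_j}\otimes I,
\]
which the simulator cannot measure. It uses instead the projector $\Pi_j$ on
the pointer alone, defined by
\[
  \Pi_j\ket S=\delta\sum_{S'\in\mathcal S:\ S'_i=S_i\ \forall i\ne j}\ket{S'} .
\]
The sum has $1/\delta$ terms, so $\Pi_j$ asks whether $S_j$ is in uniform
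superposition over all the choices that the other slots leave open. Let
$\mathcal V$ be the span of those $\Lambda(\xi)$ in which every $\xi_i$ is either
equal or orthogonal to $\phi$. We claim that
\begin{equation}\label{eq:test}
  \|(\Pi_j-E_j)\psi\|\le\sqrt\delta\,\|\psi\|
  \qquad\text{for all }\psi\in\mathcal V .
\end{equation}

Indeed, by eq.~(\ref{eq:gram}), $\mathcal V$ is the orthogonal sum of the part
spanned by vectors with $\xi_j=\phi$ and the part spanned by vectors with
$\xi_j\perp\phi$. If $\xi_j=\phi$, the state of the copies does not depend on
$S_j$, so both $\Pi_j$ and $E_j$ fix $\Lambda(\xi)$. On the second part $E_j$
vanishes. Let $\xi_j,\xi_j'\perp\phi$, and expand
$\bra{\Lambda(\xi')}\Pi_j\ket{\Lambda(\xi)}$ as a sum over pairs $S',S$ which
agree outside slot $j$. If $S'_j\neq S_j$, pick a copy in $S_j\setminus S_j'$.
It belongs to no $S_i'$, so it is in state $\phi$ in the bra and in state
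$\xi_j$ in the ket, and the term is zero. The terms with $S'=S$ give
\[
  \bra{\Lambda(\xi')}\Pi_j\ket{\Lambda(\xi)}
  =\delta\,\langle\Lambda(\xi')|\Lambda(\xi)\rangle .
\]
By sesquilinearity, $\|\Pi_j\psi\|^2=\delta\|\psi\|^2$ on the whole of the
second part. This proves eq.~(\ref{eq:test}).

\step{The circuit.}
Besides the pointer and the copies, the simulator has value registers
$v_1,\dots,v_T\in Y$, flag qubits $b=(b_1,\dots,b_T)$ and a scratch register
$u\in Y$, all initially zero. The pointer starts in the uniform superposition.
Call slot $j$ \emph{occupied} if $v_j\ne0$ and \emph{free} otherwise, and let
$e_j$ denote the $j$th unit vector. The \emph{look-up} $L_g$ is the following
unitary.
\begin{enumerate}
\item For every occupied slot $j$, apply $U_g^{-1}$ to the copies in $S_j$.
\item For $j=1,\dots,T$: if slot $j$ is occupied, apply the test
  $\Pi_j\otimes\mathrm{NOT}+(I-\Pi_j)\otimes I$ to the pointer and $b_j$.
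\item For $j=1,\dots,T$: if $b_j=1$, swap $v_j$ with $u$.
\item If $u\ne0$ and the set $Z$ of free slots is not empty, apply to $b$ the
  inverse of a unitary which maps $\ket0$ to $|Z|^{-1/2}\sum_{j\in Z}\ket{e_j}$.
\end{enumerate}
To answer a query $\ket{g,y}$, the simulator applies $L_g$, replaces $u$ by
$u\oplus y$, and applies $L_g^{-1}$, all controlled on the query register.

\step{The ideal circuit is exact.}
Let $L_g^*$ be $L_g$ with each $\Pi_j$ replaced by $E_j$. A table $D$ with
$q=|\supp D|\le T$ is encoded by placing its entries in the slots in all
possible ways:
\[
  \ket{\widehat D}=\sqrt{\frac{(T-q)!}{T!}}\ \sum_{\iota}\
  \ket{v^\iota}\,\Lambda(\xi^\iota)\,\ket{b=0}\ket{u=0}.
\]
The sum is over injections $\iota:\supp D\to\{1,\dots,T\}$. Slot $\iota(x)$ has
value $D(x)$ and contains $\phi_x$; every other slot has value $0$ and contains
$\phi$. By eq.~(\ref{eq:gram}), terms belonging to different pairs $(D,\iota)$
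are orthogonal. Hence $\ket D\mapsto\ket{\widehat D}$ is an isometry. The
simulator starts in $\ket{\widehat 0}$.

Fix $g$ and a table $D_0$ with $D_0([g])=0$ and $q=|\supp D_0|\le T-1$. For
$\alpha\in Y$ put $D_\alpha=D_0\oplus\alpha\mathbf 1_{[g]}$. We show that
\begin{equation}\label{eq:lookup}
  L_g^*\ket{\widehat{D_\alpha}}=\sqrt{\frac{(T-q)!}{T!}}\ \sum_\iota\
  \ket{v^\iota}\,\Lambda(\eta^\iota)\,\ket{b=0}\ket{u=\alpha}.
\end{equation}
Here $\iota$ and $v^\iota$ refer to $D_0$, and $\eta^\iota$ has
$U_g^{-1}\phi_x$ in slot $\iota(x)$ and $\phi$ in the other slots.

For $x\in\supp D_0$ we have
$\langle\phi|U_g^{-1}\phi_x\rangle=\langle\phi_{[g]}|\phi_x\rangle=0$, so
step~2 flags none of the slots $\iota(x)$. If $\alpha=0$, steps 2--4 therefore
do nothing, and eq.~(\ref{eq:lookup}) holds. If $\alpha\ne0$, a placement of
$D_\alpha$ consists of a placement $\iota$ of $D_0$ and a choice of one of the
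$T-q$ remaining slots, say $j$, for the class $[g]$. Step~1 returns the content
of slot $j$ to $\phi$, so the pointer and the copies are in the state
$\Lambda(\eta^\iota)$ whatever $j$ is. Step~2 sets $b=e_j$, and step~3 leaves
$v=v^\iota$ and $u=\alpha$. Now $j$ is recorded only in the flags, which for
given $\iota$ are in the state $(T-q)^{-1/2}\sum_{j\in Z}\ket{e_j}$. Step~4
resets them, and eq.~(\ref{eq:lookup}) follows.

The right hand side of eq.~(\ref{eq:lookup}) depends on $\alpha$ only through
the scratch register. Consequently the ideal circuit maps
$\ket{g,y}\ket{\widehat{D_\alpha}}$ to
$\ket{g,y}\ket{\widehat{D_{\alpha\oplus y}}}$. Every table that occurs before
one of the $T$ queries is of the form $D_\alpha$, so this is
eq.~(\ref{eq:record}) in encoded form. The encoding is an isometry on a
register that the algorithm does not hold. With the ideal circuit the algorithm
thus ends in exactly the same state as with a random $O_\pi$.

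\step{The error.}
We may take the algorithm to be unitary. The real and ideal runs differ only in
the $2T^2$ tests. In the ideal run, just before each test, the global state
lies in the tensor product of $\mathcal V$ with the other registers. We have
seen this for $L_g^*$, and the inverse look-up passes in reverse order through
the states of the look-up of $\widehat{D_{\alpha\oplus y}}$. The difference
between a real and an ideal test is $(\Pi_j-E_j)\otimes(\mathrm{NOT}-I)$ times
the projector onto $v_j\ne0$. By eq.~(\ref{eq:test}) it has norm at most
$2\sqrt\delta$ on such states. Exchanging the tests one at a time, starting
from the last, we find that the two final vectors are at distance at most
$4T^2\sqrt\delta$. This bounds the trace distance and proves
eq.~(\ref{eq:upper}).

\step{The cost.}
Step~1 takes one controlled application of $U_g^{-1}$ per copy, so the $2T$
look-ups and inverse look-ups take $2nT$ controlled applications of
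$U_g^{\pm1}$. Store each $S_j$ as an $n$-bit string. To prepare the uniform
superposition of the $c$-subsets of a set specified by other registers, go
through its elements in order, and include each with squared amplitude (number
still needed)/(number still available). This circuit has size $\poly(n)$.
Used $T$ times, it initialises the pointer. Running it backwards, testing for
the zero string and running it forwards performs the test of step~2, and its
case $c=1$ gives step~4. Everything else is reversible classical logic of size
$\poly(n,m)$. As usual, a finite gate set costs a factor polylogarithmic in the
size and the inverse accuracy.

Finally we choose the parameters. If $r=cT$, then
$1/\delta\ge(1+r/c)^c\ge T^c$. If $c=5$, then $1/\delta\ge r^5/120$. So
eq.~(\ref{eq:upper}) gives error at most $\epsilon$ with either of
\[
  n=2T\left\lceil4+\frac{2\log(4/\epsilon)}{\log T}\right\rceil,
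  \qquad
  n=5T+\left\lceil5\,T^{4/5}\epsilon^{-2/5}\right\rceil .
\]

\bigskip\noindent
{\bf Lower bound.}
Suppose that $n$ copies suffice for all $G$ and $m$, where $T\ge2$ and
$\epsilon\le1/3$. We show that
\begin{equation}\label{eq:lower1}
  n\ge\max\{1,\,T-5\},
\end{equation}
and that, with $t=T-1$,
\begin{equation}\label{eq:lower2}
  n\ge\frac{t}{4\ln(\mathrm et)}\,\ln\frac1{64\epsilon}
  \qquad\text{if }\epsilon\le\frac1{16T^2}.
\end{equation}
The lower bound in eq.~(\ref{eq:main}) follows from the first inequality when
$\epsilon>T^{-12}$, and from the second otherwise.

\step{Constant error.}
We use the counting bound of Hayashi, Kawachi and Kobayashi~\cite{HKK}. Since
$\rho_H\le|H|\,I/|G|$, any POVM $(M_H)$ for $N$ subgroups of order at most $h$
satisfies
\begin{equation}\label{eq:HKK}
  \frac1N\sum_H\tr\bigl(\rho_H^{\otimes n}M_H\bigr)\le\frac{h^n}N .
\end{equation}
For $T\ge5$, take the $N=2^{T-3}-1$ subgroups of order two in $\Z_2^{T-3}$, and
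take $m$ so large that $\pi$ is injective except with probability $1/24$. For
injective $\pi$, each query of Simon's algorithm~\cite{Simon} eliminates any
given wrong candidate with probability $1/2$. So $T$ queries find $H$ except
with probability $N2^{-T}\le1/8$. With the simulator the success probability is
at least $1-\frac1{24}-\frac18-\frac13=\frac12$, and eq.~(\ref{eq:HKK}) gives
$2^n\ge N/2\ge2^{T-5}$.

To see that $n\ne0$, query both elements of $G=\Z_2$, with $m=2$. The answers
agree with probability $1$ or $1/4$, according to $H$, and no single number is
within $1/3$ of both. This proves eq.~(\ref{eq:lower1}).

\step{Small error.}
A simulator must forget which representative of a coset was queried, and yet
remember the coset. In a large dihedral group the first requirement forces
different queries to use disjoint sets of copies, and the second forces these
sets to be large.

Take $m$ with $2^{-m}\le\epsilon$ and a prime
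$p\ge\max\{8\cdot5^n,\,2/\sqrt\epsilon\}$, and let $\omega=\exp(2\pi\mathrm i/p)$.
Let $G=\Z_p\rtimes\Z_2$ and $H_s=\{(0,0),(s,1)\}$, $s\in\Z_p$. The left cosets
of $H_s$ are the pairs $\{(a,0),(a+s,1)\}$. In the Fourier basis of $\Z_p$, the
state $\rho_{H_s}^{\otimes n}$ is the uniform mixture over $k\in\Z_p^n$ of the
pure states
\[
  \Phi_{k,s}=2^{-n/2}\sum_{z\in\{0,1\}^n}\omega^{s\,k\cdot z}\ket{k,z}.
\]

We may take the simulator to be unitary, with ancillas. Given
$g_1,\dots,g_t\in G$, do the following for $i=1,\dots,t$: add the bit string
$g_i$ into the input part of a fresh query register, submit that register, and
add $g_i$ again (bitwise modulo $2$). This defines an isometry
$W(g_1,\dots,g_t)$, independent of $s$, from the copies to the query registers
and the simulator's memory. For $x\in\Z_p^t$ and $\beta\in\{0,1\}^t$ put
\[
  \Psi_k^\beta(x,s)=
  W\bigl((x_1+\beta_1s,\beta_1),\dots,(x_t+\beta_ts,\beta_t)\bigr)\,\Phi_{k,s}.
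\]
Thus $x$ lists the cosets queried, and $\beta$ selects their representatives.

First, an algorithm which knows $s$ can let a control qubit in the state
$\ket+$ choose between the representatives selected by $0$ and by $\beta$. With
a true oracle this qubit stays in $\ket+$. With the simulator it is found in
$\ket-$ with probability $\frac14\E_k\|\Psi_k^\beta-\Psi_k^0\|^2$. Hence, for
all $x,s,\beta$,
\begin{equation}\label{eq:forget}
  \E_k\bigl\|\Psi_k^\beta(x,s)-\Psi_k^0(x,s)\bigr\|^2\le4\epsilon .
\end{equation}

Second, the algorithm can spend its last query on $(x_i,0)$ and accept if the
answer equals the $i$th answer. With a true oracle it accepts with probability
$1$ after the list $x$, and with probability $2^{-m}$ after the list $x+de_i$,
$d\ne0$. With the simulator, acceptance is described by the same POVM element
$M$ in both cases. Any unit vectors satisfy
$|\langle\psi|\psi'\rangle|\le\bra\psi(I-M)\ket\psi^{1/2}+\bra{\psi'}M\ket{\psi'}^{1/2}$.
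By concavity of the square root, for all $x,s,i$ and $d\neq0$,
\begin{equation}\label{eq:remember}
  \E_k\bigl|\langle\Psi_k^0(x,s)|\Psi_k^0(x+de_i,s)\rangle\bigr|
  \le\sqrt\epsilon+\sqrt{2\epsilon}.
\end{equation}

Now expand in characters,
\[
  \Psi_k^\beta(x,s)=\sum_{\lambda\in\Z_p^t,\ \sigma\in\Z_p}
  \omega^{\lambda\cdot x+\sigma s}\,\widetilde\Psi_k^\beta(\lambda,\sigma).
\]
By Parseval's identity,
$\mu(k,\lambda,\sigma)=p^{-n}\|\widetilde\Psi_k^0(\lambda,\sigma)\|^2$ is a
probability distribution under which $k$ is uniform. Let
$\Sigma_k=\{k\cdot z:z\in\{0,1\}^n\}$. For fixed $\beta$, expand
$W((a_1,\beta_1),\dots,(a_t,\beta_t))$ in the characters
$\omega^{\lambda\cdot a}$ and substitute $a=x+s\beta$. This shows that
$\widetilde\Psi_k^\beta(\lambda,\sigma)=0$ unless
$\sigma-\lambda\cdot\beta\in\Sigma_k$. So eq.~(\ref{eq:forget}), averaged over
$x$ and $s$, gives
\[
  \mu\{\sigma-\lambda\cdot\beta\notin\Sigma_k\}\le4\epsilon
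  \quad\text{for every }\beta,
\]
and for $\beta=0$ this probability is zero.

There are at most $T^2/2$ vectors $\beta$ of weight one or two, and
$2T^2\epsilon\le1/8$. Also, except with probability $5^n/p\le1/8$, no non-zero
$\zeta\in\{0,\pm1,\pm2\}^n$ has $k\cdot\zeta=0$. Therefore, with
$\mu$-probability at least $3/4$, the vector $k$ has the latter property and
there are $z^0,z^i,z^{ij}\in\{0,1\}^n$ with
\[
  \sigma=k\cdot z^0,\qquad \sigma-\lambda_i=k\cdot z^i,\qquad
  \sigma-\lambda_i-\lambda_j=k\cdot z^{ij}
\]
for all $i$ and all $j\ne i$. In that event $z^{ij}=z^i+z^j-z^0$ over the
integers. If $z^i$ and $z^j$ both differed from $z^0$ in some position, then
$z^{ij}$ would be $2$ or $-1$ there. So the vectors $\zeta^i=z^0-z^i$ have
disjoint supports, and at least half of them have weight at most $w:=2n/t$.
Since $\lambda_i=k\cdot\zeta^i$, there is a fixed index $i$ with
\begin{equation}\label{eq:light}
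  \mu\{\lambda_i\in B_k\}\ge\tfrac38,\qquad
  B_k:=\bigl\{k\cdot\zeta:\ \zeta\in\{0,\pm1\}^n,\ |\supp\zeta|\le w\bigr\}.
\end{equation}
These sets are small:
$|B_k|\le\sum_{j\le w}\binom nj2^j\le t^w(1+2/t)^n\le(\mathrm et)^w$.

On the other hand, $\lambda_i$ is spread out. Its conditional distribution
given $k$ has the Fourier transform
\[
  \sum_{a\in\Z_p}\mu\{\lambda_i=a\mid k\}\,\omega^{da}
  =\E_{x,s}\langle\Psi_k^0(x,s)|\Psi_k^0(x+de_i,s)\rangle .
\]
Fourier inversion and eq.~(\ref{eq:remember}) yield
\[
  \E_k\max_a\mu\{\lambda_i=a\mid k\}\le\frac1p+(1+\sqrt2)\sqrt\epsilon
  \le3\sqrt\epsilon .
\]
Together with eq.~(\ref{eq:light}) this gives
$3/8\le3\sqrt\epsilon\,(\mathrm et)^{2n/t}$, which is eq.~(\ref{eq:lower2}).
The theorem is proved.

\bigskip\noindent
{\bf Applications and discussion.}
A hidden subgroup algorithm need only work for injective $\pi$.
Zhandry~\cite[Section~3.1]{Zh15} proved that $T$ queries distinguish a random
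function $Y\to Y$ from a random permutation with advantage at most $CT^3/|Y|$,
where $C$ is an absolute constant. By restricting the domain, the same bound
holds for random functions and random injections $G/H\to Y$, provided
$|Y|\ge|G/H|$. So if a $T$-query algorithm succeeds with probability at least
$P$ on every function hiding $H$, then run against the simulator it succeeds on
$\rho_H^{\otimes n}$ with probability at least
\begin{equation}\label{eq:transfer}
  P-\epsilon-CT^3/2^m .
\end{equation}

\step{Query complexity equals copy complexity.}
Let $\mathcal F$ be any family of $N\ge2$ subgroups of any finite group $G$, and
let $2^m\ge|G|$. Write $Q(\mathcal F)$ for the number of quantum queries, and
$n(\mathcal F)$ for the number of coset states, needed to identify
$H\in\mathcal F$ with worst case error $1/3$. Then, with an absolute constant,
\begin{equation}\label{eq:equal}
  Q(\mathcal F)\le n(\mathcal F)\le O\bigl(Q(\mathcal F)\bigr).
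\end{equation}

The first inequality is the standard approach. For the second we also need the
bound of~\cite{HW}: any $N$ states with pairwise fidelities
$\|\sqrt{\rho_i}\sqrt{\rho_j}\|_1^2\le F$ can be identified with worst case
error $\epsilon$ from $\lceil2\log(N/\epsilon)/\log(1/F)\rceil$ copies. For
coset states one may take $F=1/2$. Indeed, if $K\not\subseteq H$, the projector
$|K|^{-1}\sum_{g\in K}U_g$ accepts $\rho_K$ with certainty and $\rho_H$ with
probability $|H\cap K|/|K|\le1/2$.

Put $T=Q(\mathcal F)+1\ge2$. If $CT^3\le|G|/20$, then eq.~(\ref{eq:transfer})
with $\epsilon=1/20$ gives success probability at least $17/30$ from $O(T)$
copies, and a majority vote over a constant number of runs raises this to
$2/3$. Otherwise $|G|=O(T^3)$. Every subgroup is generated by at most
$\log_2|G|$ elements, so $\log_2N\le(\log_2|G|)^2=O(T)$, and the bound
of~\cite{HW} gives $n(\mathcal F)=O(T)$. This proves eq.~(\ref{eq:equal}).

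Every lower bound on the number of coset states is therefore, up to a constant,
a lower bound for all quantum algorithms. For instance, eq.~(\ref{eq:HKK})
gives $Q(\mathcal F)=\Omega(\log N/\log h)$ for subgroups of order at most $h$.
For bounded $h$, the $O(\log N)$ of Harrow and Winter is thus the true query
complexity. This includes the hidden reflections of a dihedral group and the
hidden involutions of a symmetric group. Eq.~(\ref{eq:equal}) also says that, at
the price of a constant factor, all queries can be made in one parallel round.

\step{The standard approach is complete for polynomial time.}
Consider groups whose elements have unique $\ell$-bit names, and in which
multiplication, inversion and preparation of the uniform superposition take
time $\poly(\ell)$. For any promised family of subgroups, the following are
equivalent.
\begin{itemize}
\item[(a)] Generators of $H$ can be found in quantum time $\poly(\ell)$ from an
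  oracle for an arbitrary hiding function with $\ell$-bit values.
\item[(b)] They can be found in quantum time $\poly(\ell)$ from copies of
  $\rho_H$.
\item[(c)] They can be found in quantum time $\poly(\ell,1/\gamma)$ in the state
  hidden subgroup problem of Bouland, Giurgic\u a-Tiron and
  Wright~\cite{BGW}. There one is given a black box for a controlled unitary
  representation $R$ of $G$, and copies of a pure state $\psi$ which is fixed
  by $H$ and has $|\bra\psi R(g)\ket\psi|\le1-\gamma$ for $g\notin H$.
\end{itemize}

The new implication is (a)$\Rightarrow$(b). The theorem and
eq.~(\ref{eq:transfer}) give a polynomial time algorithm with constant success
probability. To amplify it, repeat it and pool those proposed generators $g$
which pass many Hadamard tests of $U_g$ on fresh copies. One such test is
passed with probability $1$ if $g\in H$, and $1/2$ otherwise.

The other two implications use ideas already in~\cite{BGW}. For
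(c)$\Rightarrow$(a), the state $|G|^{-1/2}\sum_g\ket{g,\pi(gH)}$ with
$R(g)=U_g\otimes I$ is an instance with $\gamma=1$. For (b)$\Rightarrow$(c),
prepare $|G|^{-1/2}\sum_g\ket g(R(g)\psi)^{\otimes\nu}$ and keep the first
register. Each entry of its density matrix is within $(1-\gamma)^\nu/|G|$ of the
corresponding entry of $\rho_H$. The difference thus has trace norm at most
$\sqrt{|G|}(1-\gamma)^\nu$, which is at most $2^{-\ell}$ for some
$\nu=O(\ell/\gamma)$.

In particular, the dihedral hidden subgroup problem is equivalent to the
dihedral coset problem without faulty samples. Regev~\cite[Corollary~1.2]{Regev}
proved that an efficient dihedral hidden subgroup algorithm \emph{which samples
cosets} yields an efficient quantum algorithm for the unique shortest vector
problem with polynomial gap. By (a)$\Rightarrow$(b), any efficient black box
algorithm will do.

\step{Earlier work.}
Kuperberg~\cite{Kup} described successively weaker forms of access to a hidden
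subgroup: the function, the function with its output discarded, and coset
states. He observed that almost all known algorithms need only the last. For
finite groups we have shown that the three are equivalent. (For a single query,
Shakeel~\cite{Shakeel} showed that the standard one need not be exactly
optimal.) The algorithm of~\cite{EHK} and the bounds of~\cite{HW,HKK,BCvD}
concern coset states. Tight bounds against arbitrary query algorithms were
obtained for abelian groups by Koiran, Nesme and Portier~\cite{KNP}, by the
polynomial method. For the abelian state hidden subgroup problem, Liu,
Carrasco, Eisert and Bellante~\cite{LCEB} recently found that access to the
preparation circuit beats copies quadratically in $1/\gamma$, the two
complexities agreeing at $\gamma=1$. Eq.~(\ref{eq:equal}) requires no assumption
on the group or the family, and no knowledge of either complexity.

Two ingredients of the simulator are borrowed. One is the recording of queries
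in a small table~\cite{Zh19}. The other is testing a state by placing it in
superposition among reference copies, as done by Harrow and Leung~\cite{HL} and
by Ji, Liu and Song~\cite{JLS}; our test with $c=1$ is a relative of theirs.
It is also known that $T$ uses of a suitably randomised unitary preparing
\emph{one} given state can be simulated from $O(T^2)$ copies at constant error;
see Tang, Wright and Zhandry~\cite{TWZ}. That does not provide a hiding
function, which has to return consistent classical labels on every input. The
additional idea here is to store the \emph{addresses} of the table in the copies
themselves, as the states $U_g\phi$.

Our results concern black box algorithms, and say nothing about algorithms that
exploit the description of a particular hiding function. Also, the simulator
acts jointly on all its copies, so the limitations of measurements on few
registers~\cite{HMRRS} do not carry over. The theorem places the price of a
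query, at fixed error and large $T$, between one and five coset states; we do
not know the exact rate.

\end{document}
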